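# A Square-Root Law for Estimating Source Probabilities from Code Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately an arbitrary lossless compressor can estimate source probabilities on alphabets too large for frequency counts. The error is the absolute error in the log-probability of a symbol drawn from the source, capped at one. Suppose that there are $n$ independent samples and that the redundancy on blocks of length up to $n$ is at most $R$, where $R\ge5$. With $T\ge8n^3$ code-length queries, the minimax error over all alphabets is $\Theta(\min\{1,R/\sqrt n\})$ for mean redundancy and $\Theta(\min\{1,R/\sqrt{n\log T}+\sqrt{R/n}\})$ for worst-case redundancy. Under the RSA assumption, for $n^\epsilon\le R\le\sqrt n$, no polynomial-time estimator improves the first rate even if it can read the compressor's program. In this last result the program may contain a source-dependent table of polynomial size.**

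## I. Introduction

A universal compressor spends nearly $-\log P(z)$ nats on each symbol $z$ of a memoryless source $P$. It is therefore tempting to read probabilities off its code lengths $\ell$, usually by the rule

$$\hat P(z)=\exp\{\ell(z_{1:n})-\ell(z_{1:n}z)\}.\tag{1}$$

This rule is used in classification [1], [2], language modeling [3] and reinforcement learning [4]. It has two attractions:

- it accepts any compressor, including two-pass and dictionary methods;
- it applies to alphabets so large that no symbol is seen twice.

Vellambi and Hutter [5] analyzed one compressor, the binarized form of context-tree weighting (CTW) [6]. For $k$-bit symbols, they showed that its worst-case $L_1$ distance from the frequency estimate is $\Theta(\sqrt{2^k\log n/n})$. That bound is uninformative when $n<2^k$. It also leaves open the premise of [4] that motivated it: does good compression, by itself, give good estimates?

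For rule (1) the answer is no. Take any compressor and add a dummy bit whenever the last symbol of the block begins with 1. The redundancy grows by at most one bit. Yet the estimates for all such symbols are halved relative to the others, however large $n$ is.

With unlimited computation the answer is yes. Normalize $e^{-\ell}$ on blocks of length $n$ and compute its successive conditional distributions. If the mean redundancy is $R\le n$, the chain rule bounds their average Kullback–Leibler risk by $R/n$ (see [7]). Since $\mathbb E_P|\log(P/Q)|\le D(P\|Q)+\sqrt{2D(P\|Q)}$, the error in log-probability is

$$O\big(\sqrt{R/n}\big).\tag{2}$$

For a general compressor, however, these conditionals are sums with exponentially many terms.

Efficient conversions are known in other settings. Mazor, Morgan and Pass [8] relate autoregressive models to order-preserving codes. Goldberg, Nanashima and Oliveira [9] turn efficient compressors into learners of conditional distributions whose outputs lie in an alphabet of polynomial size. Here the alphabet is arbitrary, and only a redundancy bound is assumed. We prove the following.

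- Mean redundancy $R$ gives error $O((R+1)/\sqrt n)$ from $8n^2$ compressor calls and one linear program, whatever the alphabet.
- Worst-case redundancy permits a trade-off between calls and accuracy. Both rates have matching lower bounds. With polynomially many code-length queries, vanishing error can be guaranteed exactly when the mean redundancy is $o(\sqrt n)$, or, under a worst-case guarantee, when that redundancy is $o(\sqrt{n\log n})$.
- Under the RSA assumption, the rate $R/\sqrt n$ remains optimal, for $n^\epsilon\le R\le\sqrt n$, among polynomial-time estimators that can read the compressor. The hard compressor contains a source-dependent table.

The method treats code lengths as noisy subset sums of log-probabilities. Recovering a vector from such sums by linear programming is an idea from database reconstruction [10], [11]. Making a function flat on typical queries is a familiar lower-bound device; see [12]. The cryptographic tools are also classical and are credited where they appear. To our knowledge, the resulting rates for compressors, and the codes that prove them optimal, are new.

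Section II fixes notation and Section III defines the estimator. Section IV proves four lemmas. Section V contains the main results, an extension to stationary sources, and a proof that the error measure cannot be replaced by the full $L_1$ distance.

## II. Notation and Definitions

Logarithms are natural unless a base is shown. Fix $n\ge2$ and $\mathcal Z=\{0,1\}^k$. A *block* is a sequence of at most $n$ symbols. For a distribution $P$ on $\mathcal Z$ and a block $x$, write $P(x)=\prod_iP(x_i)$. Let $[m]=\{1,\dots,m\}$.

*Definition 1:* A *compressor* is a binary prefix code on $\mathcal Z^m$ for each $m\le n$. Its code length in nats is $\ell(x)$, and the empty block has length zero. Put $\rho(x)=\ell(x)+\log P(x)$. The *mean* and *worst-case redundancies* for $P$ are

$$\bar R=\max_{m\le n}\ \mathbb E_{X\sim P^m}\,\rho(X),\qquad R^*=\max_{x:\,P(x)>0}\rho(x).$$

Every compressor satisfies Kraft's inequality $\sum_{x\in\mathcal Z^m}e^{-\ell(x)}\le1$. Conversely, any function satisfying it gives a compressor after rounding up by at most $\log2$.

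*Example 1:* If the context trees of the $k$ bits have $C$ leaves in total, binarized CTW has $R^*=O(C\log n)$ [5], [6]. This can be far smaller than $2^k$.

*Definition 2:* A *$T$-query estimator* receives independent samples from $P$ and a symbol $z$. It evaluates $\ell$ on at most $T$ blocks, possibly chosen adaptively and at random, and outputs a number $\hat P(z)\ge0$. Its *error* is

$$\operatorname{err}(\hat P)=\mathbb E\min\{1,\ |\log\hat P(Z)-\log P(Z)|\},$$

where the *test symbol* $Z\sim P$ is independent of the other samples. We count $Z$ among the samples.

*Remark 1:* We have $\mathbb E\sum_z(P(z)-\hat P(z))_+\le\operatorname{err}(\hat P)$. So a normalized estimate has expected $L_1$ error at most $2\operatorname{err}(\hat P)$. Normalization is not required here, and Theorem 4 explains why.

## III. The Split-and-Compare Estimator

The estimator splits the data into two parts in many ways and compares the code lengths of the parts. It has one integer parameter $s\in[n]$.

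Partition $[n]$ into groups $G_1,\dots,G_s$ of size at most $\lceil n/s\rceil$. Let $\mathcal H$ be a list of at most $4n^2$ vectors in $\{\pm1\}^n$ such that the coordinates of a uniformly chosen member are fair and four-wise independent. Such a list can be constructed in polynomial time [13]. For $h\in\mathcal H$ and $\sigma\in\{\pm1\}^s$, let $h^\sigma$ be $h$ with its coordinates in $G_j$ multiplied by $\sigma_j$, for every $j$.

Given $z_{1:n}$ and a sign vector $\varepsilon$, let $z[\varepsilon]$ be the subsequence at the positions where $\varepsilon_i=1$. Define

$$y(\varepsilon)=\ell(z[\varepsilon])-\ell(z[-\varepsilon]).$$

For a function $f$ of sign vectors, define the seminorm

$$\|f\|_*=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\max_\sigma|f(h^\sigma)|.$$

The estimator computes, with a fixed rule for ties,

$$\hat a\in\operatorname*{argmin}_{a\in\mathbb R^n}\|y-\langle a,\cdot\rangle\|_*,\tag{3}$$

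and reports $\hat a_i$ as its estimate of $-\log P(z_i)$. To evaluate a new symbol $z$, it inserts $z$ at a uniformly random position $I$ among $n-1$ samples and outputs $\hat P(z)=e^{-\hat a_I}$.

Problem (3) is a linear program of size polynomial in $n$ and $2^s$. The vectors $h^\sigma$ are closed under negation, so at most $2^{s+2}n^2$ code lengths are needed. The alphabet is never enumerated.

## IV. What Code Lengths Reveal and What They Hide

We proceed in three stages. The first bounds the error of (3). The second limits what queries can discover about a sparse source. The third supplies keys that will enforce a similar limit when the compressor's program is public.

For the first stage, let $a^*_i=-\log P(Z_i)$. The definition of $\rho$ gives

$$y(\varepsilon)=\langle a^*,\varepsilon\rangle+\xi(\varepsilon),\qquad \xi(\varepsilon)=\rho(Z[\varepsilon])-\rho(Z[-\varepsilon]).\tag{4}$$

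*Lemma 1:* Every $v\in\mathbb R^n$ satisfies $\|v\|_1\le\sqrt{3\lceil n/s\rceil}\,\|\langle v,\cdot\rangle\|_*$.

*Proof:* Draw $h$ uniformly from $\mathcal H$ and put $X_j=\sum_{i\in G_j}h_iv_i$. Maximizing over $\sigma$ gives $\|\langle v,\cdot\rangle\|_*=\sum_j\mathbb E|X_j|$. Four-wise independence gives $\mathbb EX_j^2=\|v_{G_j}\|_2^2$ and $\mathbb EX_j^4\le3\|v_{G_j}\|_2^4$. By Hölder's inequality, $\mathbb EX_j^2\le(\mathbb E|X_j|)^{2/3}(\mathbb EX_j^4)^{1/3}$. Hence

$$\mathbb E|X_j|\ge\frac{\|v_{G_j}\|_2}{\sqrt3}\ge\frac{\|v_{G_j}\|_1}{\sqrt{3\lceil n/s\rceil}}.$$

Sum over $j$. ∎

A redundancy bound controls $\rho$ from above. Kraft's inequality controls it from below, as in Barron's no-hypercompression argument [14].

*Lemma 2:*

(a) If $Z_{1:n}\sim P^n$ and $s=1$, then $\mathbb E\|\xi\|_*\le2(\bar R+1)$.

(b) If $Z_{1:n}$ has any law $\mu$ with $D(\mu\|P^n)<\infty$, then $\mathbb E\|\xi\|_*\le R^*+D(\mu\|P^n)+s\log2$.

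*Proof:* Under $P^n$, Kraft's inequality gives $\mathbb Ee^{-\rho(Z[\varepsilon])}\le1$ for every fixed $\varepsilon$.

For (a), the inequality $t_+\le e^{t-1}$ gives

$$\mathbb E|\rho(Z[\varepsilon])|=\mathbb E\rho(Z[\varepsilon])+2\,\mathbb E(-\rho(Z[\varepsilon]))_+\le\bar R+2/e.$$

When $s=1$, we have $\max_\sigma|\xi(h^\sigma)|=|\xi(h)|$. The claim follows from (4).

For (b), fix $h$ and let $V=\max_\sigma\{-\rho(Z[h^\sigma])\}$. Then $\mathbb E_{P^n}e^V\le2^s$. The variational inequality $\mathbb E_\mu V\le D(\mu\|P^n)+\log\mathbb E_{P^n}e^V$ therefore gives $\mathbb E_\mu V\le D(\mu\|P^n)+s\log 2$. Both terms of $\xi(h^\sigma)$ lie in $[-V,R^*]$, so $\max_\sigma|\xi(h^\sigma)|\le R^*+V$. Average over $h$. ∎

For the second stage, put

$$A=100n^4T^2,\qquad k\ge5\log_2A.\tag{5}$$

Consider a set of at most $A^2$ *indices*, each with a *type* in $\{0,1\}$. Label each index by its type followed by $k-1$ independent fair bits, and let $S$ be the set of labels.

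An algorithm receives the labels of at most $T$ independent indices, each drawn from a law whose atoms are at most $2/A$. It then queries at most $T$ blocks. A block $x$ is answered by $F(x)$ if all its symbols lie in $S$, and by $F_0(x)$ otherwise, where $F$ and $F_0$ are fixed functions.

In the *ideal run*, the algorithm receives symbols with the same types but fresh independent bits, and $S$ is replaced by the set of received symbols. The ideal run thus depends on the sampled indices only through their types.

*Lemma 3:* The two runs can be coupled so that the following all hold with probability at least $0.97$: the labeling is injective, the sampled indices are distinct, no query contains an unreceived symbol of $S$, and the runs are identical.

*Proof:* Two sampled indices coincide with probability at most $T^2/A$. In that case label all indices afresh. Otherwise give the sampled indices the symbols of the ideal run, and label the remaining indices independently.

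The labeling fails to be injective with probability at most $A^42^{-k}$. The ideal run queries at most $nT$ symbols and is independent of the remaining labels. It therefore hits one of them with probability at most $nTA^22^{1-k}$. Each of these three probabilities is at most $0.01$. Outside the three events, the runs agree query by query. ∎

The third stage uses the RSA assumption with a large prime exponent, as in [15].

*RSA assumption:* Let $M$ be a product of two random $\lambda/2$-bit primes, $e$ a random $(\lambda+1)$-bit prime, and $x$ uniform in $\mathbb Z_M^*$. No polynomial-size circuit family computes $x^{1/e}\bmod M$ from $(M,e,x)$ with non-negligible probability.

The root is unique because $e>M$ is prime. Below, *indistinguishable* means that polynomial-size circuits have negligible advantage. We use two published results.

- If a string is hard to compute from some side information, then its inner product modulo 2 with a public random string is indistinguishable from a fair bit, given that information [16].
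- One-way functions, which RSA provides, yield pseudorandom generators of any polynomial stretch [17].

The following construction is essentially that of Shamir [18] and Fiat and Naor [19].

*Lemma 4:* Assume RSA, and let $J$ and $L$ be polynomially bounded in $\lambda$. One can efficiently generate a public string $w$ and keys $t_1,\dots,t_J$ of $\lambda^2$ bits each. Together with $w$, each key efficiently determines an $L$-bit *pad*. For every fixed $B\subseteq[J]$:

K1. Given $B$ and $w$, the keys $(t_i)_{i\in B}$ can be packed into $\lambda$ bits and unpacked in polynomial time.

K2. Given $w$ and $(t_i)_{i\in B}$, the pads of the other keys are jointly indistinguishable from independent uniform strings.

*Proof:* Let $w$ contain $M$, a uniform $g\in\mathbb Z_M^*$, distinct random $(\lambda+1)$-bit primes $e_1,\dots,e_{J\lambda}$, and uniform $\lambda$-bit strings $b_1,\dots,b_{J\lambda}$. Each key consists of its own $\lambda$ roots $g^{1/e_j}$. The inner products of these roots with the corresponding $b_j$ form a $\lambda$-bit seed. A pseudorandom generator expands the seed into the pad.

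If $\alpha E+\alpha'E'=1$, then $g^{1/(EE')}=(g^{1/E'})^\alpha(g^{1/E})^{\alpha'}$. So any collection of the roots can be merged into the single residue $g^{1/\prod e_j}$. Each root is recovered from this residue by exponentiation. This proves K1.

Each root is hard to compute from $w$ and all the other roots. Indeed, given a challenge $(M,e_j,x)$, draw the other primes, let $E$ be their product, and set $g=x^E$. Then $g$ is uniform and the other roots $x^{E/e_i}$ are known. If $\alpha E+\alpha'e_j=1$, the missing root would reveal $x^{1/e_j}=(g^{1/e_j})^\alpha x^{\alpha'}$.

By [16], the seed bits of the keys outside $B$ can now be replaced by fair bits, one at a time. Their pads can then be replaced by uniform strings, one at a time. There are polynomially many replacements, which proves K2. ∎

## V. New Results

We give the upper bound first, then lower bounds for code-length queries, and finally a lower bound for estimators that can read the compressor.

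*Theorem 1 (Upper Bound):* For any alphabet, distribution $P$ and compressor, let

$$\Delta=\frac1n\sum_{i=1}^n\mathbb E\,|\hat a_i+\log P(Z_i)|.$$

(a) If $Z_{1:n}\sim P^n$ and $s=1$, then

$$\Delta\le\frac{7(\bar R+1)}{\sqrt n}.$$

(b) If $Z_{1:n}$ has any law $\mu$ and $s\in[n]$, then

$$\Delta\le\frac{5\,(R^*+D(\mu\|P^n)+s)}{\sqrt{ns}}.$$

When $Z_{1:n}\sim P^n$, the same bounds hold for $\operatorname{err}(\hat P)$.

*Proof:* In (b) we may assume that the divergence is finite. By (3), (4) and the triangle inequality, $\|\langle\hat a-a^*,\cdot\rangle\|_*\le2\|\xi\|_*$. Lemma 1 gives

$$\Delta\le\frac{2\sqrt{3\lceil n/s\rceil}}n\,\mathbb E\|\xi\|_*.$$

Apply Lemma 2. For (a), use $4\sqrt3<7$. For (b), use $\lceil n/s\rceil\le2n/s$ and $2\sqrt6<5$.

Inserting an independent test symbol among $n-1$ independent samples gives a sequence with law $P^n$ that is independent of the insertion position. Hence $\mathbb E|\log\hat P(Z)-\log P(Z)|=\Delta$. ∎

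The order found in [5] for binarized CTW can now be obtained from redundancy alone, for our estimator and in our logarithmic measure.

*Corollary 1:* Suppose that $R^*=O(2^k\log n)$ for every distribution on $\mathcal Z$, and that $s=\lceil2^k\log n\rceil\le n$. Let $Z_{1:n}$ be a uniformly random reordering of any sequence, and let $\hat P_\#$ be its frequency estimate. Then

$$\frac1n\sum_i\mathbb E\,|\hat a_i+\log\hat P_\#(Z_i)|=O\Big(\sqrt{2^k\log n/n}\Big).$$

*Proof:* The law $\mu$ is uniform on a type class, whose probability under $\hat P_\#^n$ is at least $(n+1)^{-2^k}$ [20]. Thus $D(\mu\|\hat P_\#^n)\le2^k\log(n+1)$. Apply Theorem 1(b) with $P=\hat P_\#$. ∎

For large $R$, Theorem 1(a) is worse than (2) by a factor of order $\sqrt R$. One might hope that adaptive queries or additional samples would close this gap. They do not.

*Theorem 2 (Lower Bound):* There is an absolute constant $c>0$ with the following property. Let $R\ge5$ and $T\ge n$, and let $k$ satisfy (5). For every $T$-query estimator using at most $T$ samples, each of the following holds for some source and compressor on $\{0,1\}^k$.

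(a) $\bar R\le R$ and $\operatorname{err}(\hat P)\ge c\min\{1,R/\sqrt n\}$.

(b) $R^*\le R$ and $\operatorname{err}(\hat P)\ge c\min\{1,R/\sqrt{n\log T}\}$.

(c) If at most $n$ samples are used, $R^*\le R$ and $\operatorname{err}(\hat P)\ge c\min\{1,\sqrt{R/n}\}$.

*Proof:* In (a) and (b) the instance is random, and we count the error only on the event of Lemma 3. Some fixed instance with an injective labeling then attains the bound. All lengths are rounded up to whole bits.

*(a)* Let $r=\lceil\sqrt n/R\rceil$ and let $\beta$ be a fair bit. Take $A(r+1)$ indices of type $\beta$ and $Ar$ of the other type. The source draws a fair type, then a uniform index of that type, and emits its label.

For a block $x\in S^m$ with $m_0$ symbols of type 0 and $m_1$ of type 1,

$$-\log P(x)=m\log(2A(r+1))-m_{1-\beta}\log(1+1/r).$$

Define a length that does not depend on $\beta$:

$$\ell_0(x)=m\log(2A(r+1))-\min\{m_0,m_1\}\log(1+1/r).\tag{6}$$

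Then $\ell_0\ge-\log P$, and

$$\mathbb E[\ell_0(X)+\log P(X)]\le\frac{\mathbb E(m_{1-\beta}-m_\beta)_+}{r}\le\frac{\sqrt n}{2r}\le\frac R2.\tag{7}$$

Use length $\ell_0(x)+\log2$ on $S^m$ and $(mk+1)\log2$ elsewhere. Kraft's inequality holds. After rounding, $\bar R\le R/2+\log4\le R$.

The ideal run is independent of $\beta$. Given the type of the test symbol, the two possible values of $\log P(Z)$ differ by $\log(1+1/r)\ge(\log2)/r$. The ideal output therefore errs by at least $(\log2)/(2r)$ with probability at least $1/2$. By Lemma 3, the actual output does so with probability at least $0.47$. Since $r\le2\max\{1,\sqrt n/R\}$, part (a) follows.

*(b)* Put $\Gamma=\sqrt{2n\log(100T)}$ and $\delta=\min\{1/2,R/(4\Gamma)\}$. Take $A$ indices, all of type 0. Give half of them the sign $\chi=1$ and the rest $\chi=-1$. Let

$$P(z)=\frac{e^{\delta\chi(z)}}{A\cosh\delta}\qquad(z\in S),$$

and let $H$ be the entropy of $P$.

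Call $x\in S^m$ *balanced* if its $j$ distinct symbols $z_1,\dots,z_j$ satisfy $|\sum_{i\le j}\log P(z_i)+jH|\le\delta\Gamma$. Define

$$\ell(x)=\log4+\begin{cases}jH+\delta\Gamma+\frac{m-j}2\log A,&x\text{ balanced},\\-\log P(x),&x\in S^m\text{ not balanced},\\mk\log2,&x\notin S^m.\end{cases}$$

To check Kraft's inequality, note that a balanced block satisfies $4e^{-\ell(x)}\le A^{-(m-j)/2}\prod_{i\le j}P(z_i)$. Sum this bound one position at a time. New symbols contribute total weight at most 1, and repeats contribute at most $n/\sqrt A$. The sum is therefore at most $(1+n/\sqrt A)^n\le2$. The other two cases contribute at most 1 each, so $\sum_xe^{-\ell(x)}\le1$.

Each repeated symbol has $-\log P(z)\ge\log A-\delta\ge\frac12\log A$. After rounding, therefore, $R^*\le2\delta\Gamma+\log8\le R$.

Apply Lemma 3 with $F$ given by the first case and $F_0$ by the third. The signs of the sampled indices are i.i.d. and independent of the ideal run. For any set of at most $n$ samples, Hoeffding's inequality bounds by $2e^{-\Gamma^2/(2n)}$ the probability that their sum of signs deviates from its mean by more than $\Gamma$. Over $T$ queries this probability is at most $0.02$. Without such a deviation, every queried block of received symbols is balanced. Thus the run with the true $\ell$ equals the ideal run with probability at least $0.95$.

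Each sign of the test symbol has probability at least $1/4$, and the two values of $\log P(Z)$ differ by $2\delta$. The ideal output errs by at least $\delta$ with probability at least $1/4$. Hence $\operatorname{err}(\hat P)\ge\delta/5$.

*(c)* This part is Assouad's standard argument [21]. Let $d=\min\{\lfloor R\rfloor,n\}$ and $\delta=\frac13\sqrt{d/n}$. Fix $d$ disjoint pairs of symbols. For $\omega\in\{\pm1\}^d$, give the members of pair $j$ the probabilities $(1\pm\delta\omega_j)/(2d)$. The code for the uniform mixture of these $2^d$ memoryless sources has $R^*\le(d+1)\log2\le R$. It does not depend on $\omega$, so queries reveal nothing about $\omega$.

Changing one coordinate of $\omega$ changes the law of the samples by divergence at most $3n\delta^2/d=1/3$. By Pinsker's inequality, any guess of $\omega_j$ fails with probability at least $1/4$ when $\omega$ is uniform. The first symbol of pair $j$ has probability at least $1/(4d)$, and its two possible log-probabilities differ by at least $2\delta$. Summing over $j$ gives average error at least $\delta/16$. ∎

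Let $\bar{\mathcal E}$ and $\mathcal E^*$ be the minimax errors of $T$-query estimators with $n$ samples, under the constraints $\bar R\le R$ and $R^*\le R$ respectively. In both cases take the supremum over $k$.

*Corollary 2 (Square-Root Law):* For $R\ge5$ and $T\ge8n^3$, with absolute implied constants,

$$\bar{\mathcal E}=\Theta\Big(\min\Big\{1,\frac R{\sqrt n}\Big\}\Big),\qquad \mathcal E^*=\Theta\Big(\min\Big\{1,\frac R{\sqrt{n\log T}}+\sqrt{\frac Rn}\Big\}\Big).$$

In particular, $\bar{\mathcal E}\to0$ if and only if $R=o(\sqrt n)$. For $T$ polynomial in $n$, $\mathcal E^*\to0$ if and only if $R=o(\sqrt{n\log n})$.

*Proof:* Theorem 2 gives the lower bounds. The upper bounds are trivial if $R>n$. Otherwise use Theorem 1(a), and Theorem 1(b) with $s=\min\{\lfloor R\rfloor,\lfloor\log_2(T/(4n^2))\rfloor\}$. Since $T/(4n^2)\ge T^{1/3}\ge2$, this $s$ is of order $\min\{R,\log T\}$. ∎

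Theorem 2 allows the estimator to see only code lengths. The next result removes that restriction for mean redundancy. It implements the lengths (6) by a public program that conceals $\beta$.

*Theorem 3 (Computational Lower Bound):* Assume RSA, and fix $\epsilon\in(0,1/2)$ and $q\in\mathbb N$. There is a randomized procedure, running in time polynomial in $n$, that takes $n$ and an integer $R\in[n^\epsilon,\sqrt n]$. It generates a source $P$ on $\{0,1\}^k$, with $k=O(n^{2\epsilon})$, and a table $W$, with the following properties.

(a) For all large $n$, a fixed polynomial-time encoder and decoder, using $W$, form a compressor with $\bar R\le R$.

(b) Consider any polynomial-time estimator given these programs, $W$, and $n^q$ samples. For all large $n$, its error averaged over $(P,W)$ is at least $cR/\sqrt n$, where $c>0$ is absolute.

*Proof:* Let $r=\lceil\sqrt n/R\rceil$ and $\lambda=2\lfloor n^\epsilon/10\rfloor$. In this proof, $A$ is the least power of two that is at least $100n^{2q}$. All the sizes below are polynomial in $\lambda$.

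*The source.* Draw a fair bit $\beta$. For each $u\in[A]$, put $C_{\beta,u}=[r+1]$ and let $C_{1-\beta,u}$ be an independent uniform $r$-element subset of $[r+1]$. For each $(u,v)\in[A]^2$, draw an independent uniform bijection

$$\psi_{uv}:C_{0,u}\times C_{1,v}\to[r(r+1)].$$

The domain has $r(r+1)$ elements for either value of $\beta$.

Using Lemma 4, generate a *symbol key* for every $(b,u,i)\in\{0,1\}\times[A]\times[r+1]$ and a *pair key* for every $(u,v,d)\in[A]^2\times[r(r+1)]$. The source draws the type $b$ and the value $u$ uniformly, and then $i$ uniformly from $C_{b,u}$. It emits $(b,u,i)$ together with its symbol key. This symbol has probability $1/(2A(r+1))$ if $b=\beta$, and $1/(2Ar)$ otherwise.

*The table.* Besides $w$, the table $W$ contains two arrays, masked in the manner of Yao's garbled gates [22].

- The *encoding array* has an entry for each pair of triples $(0,u,i)$, $(1,v,j)$. The entry holds $d=\psi_{uv}(i,j)$ and the pair key of $(u,v,d)$. It holds zeros if $(i,j)$ is outside the domain of $\psi_{uv}$. It is XORed with one segment of the pad of each of the two symbol keys. No segment is used twice.
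- The *decoding array* has an entry for each $(u,v,d)$. It holds $\psi_{uv}^{-1}(d)$, XORed with a segment of the pad of that pair key.

*The compressor.* Given a block, the encoder pairs the first symbol of type 0 with the first of type 1, the second with the second, and so on. For each pair it uses the two symbol keys to unmask $d$ and the pair key. It then sends:

1. all types $b$ and all values $u$, in order;
2. one mixed-radix integer containing $d$ for every pair and $i$ for every unpaired symbol;
3. the pair keys, packed into $\lambda$ bits;
4. the symbol keys, packed into $\lambda$ bits.

Items 1 and 2 tell the decoder which pair keys were packed. It unpacks them and reads the missing values $(i,j)$ from the decoding array. It then knows every triple, so it can unpack the symbol keys.

The encoder checks that decoding succeeds. If it does not, the encoder sends the block uncompressed, and one flag bit distinguishes the two modes. Item 1 determines the length of the rest, so this is a prefix code for each block length.

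On blocks from the source, decoding always succeeds. Items 1 and 2 use the length (6) plus at most one bit. By (7),

$$\bar R\le R/2+(2\lambda+2)\log2\le R$$

for large $n$. This proves (a).

*Concealing $\beta$.* Fix $\beta$, the sets $C_{b,u}$, the bijections and the sampled triples. These choices are independent of the keys. Call a symbol key *exposed* if its triple was sampled. Call a pair key exposed if it is stored in the encoding entry of two sampled triples. We change the estimator's input twice.

First, by K2, replace the pads of all unexposed symbol keys by uniform strings. Every encoding entry that does not belong to two sampled triples becomes independent and uniform. The unexposed pair keys now enter the input only through their pads.

Second, by K2 again, replace those pads by uniform strings. The corresponding decoding entries become independent and uniform. Both changes are indistinguishable for every fixing of the initial choices, and hence also on average over them.

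The resulting input depends on the initial choices only through the sampled triples and the values $d$ of sampled pairs. With probability at least $0.995$, independently of $\beta$, the sampled values $u$ are distinct. Given this event, the values $i$ are independent and uniform on $[r+1]$, because a uniform element of a uniform subset is uniform. The values $d$ come from different bijections, so they too are independent and uniform. On this event the modified input is therefore independent of $\beta$.

It follows that every polynomial-time guess of $\beta$ from the original input fails with probability at least $0.49$ for large $n$. An estimate of $\log P(Z)$ with error less than $\frac12\log(1+1/r)$, together with the type of $Z$, identifies $\beta$. Hence the average error is at least $0.49(\log2)/(2r)$. Since $r\le2\sqrt n/R$, part (b) follows. ∎

By (2), an estimator with unlimited time has error $O(\sqrt{R/n})$ on these same instances, so the gap is computational. The table is larger than the sample. Theorem 3 does not settle the case of a short program shared by all sources.

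### A. Extensions and Limits

Theorem 1(b) treats dependence between symbols as additional redundancy. This covers the probabilities of observed symbols of a stationary source, including the Markov-driven sources of [4].

*Corollary 3:* Let $\{Z_t\}$ be stationary with marginal $P$, and let $I_\tau$ be the mutual information between $Z_0$ and $(Z_t)_{t\le-\tau}$. Apply (3) to $Z_\tau,Z_{2\tau},\dots,Z_{n\tau}$. Then

$$\Delta\le\frac{5\,(R^*+nI_\tau+s)}{\sqrt{ns}},$$

where $R^*$ refers to the memoryless source $P$. If $\{Z_t\}$ is a function of a stationary Markov chain with mixing time $t_{\rm mix}$, then $nI_\tau\le1$ for some $\tau=O(t_{\rm mix}\log(nk))$.

*Proof:* The chain rule gives $D(\mu\|P^n)\le nI_\tau$, so Theorem 1(b) gives the first claim. Given the state of the chain at time $-\tau$, the law of $Z_0$ is within total variation distance $\eta=2^{-\lfloor\tau/t_{\rm mix}\rfloor}$ of $P$. For $\eta\le1/2$, coupling and Fano's inequality give $I_\tau\le\eta k\log2+h_2(\eta)$, where $h_2$ is the binary entropy in nats. Taking $\eta\le(4nk)^{-2}$ proves the second claim. ∎

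Our upper bounds concern symbols produced by the source. They do not prevent overestimates elsewhere. This limitation is unavoidable, even at logarithmic redundancy.

*Theorem 4:* Let $T\ge n$ and let $k$ satisfy (5). For every $T$-query estimator using at most $T$ samples, some source and compressor with $R^*\le\log(8n+4)$ satisfy

$$\mathbb E\sum_z|\hat P(z)-P(z)|\ge0.9.$$

*Proof:* Take $2A$ indices of type 0 and divide them into two halves, with label sets $S_0$ and $S_1$. Let $P$ be uniform on $S_0$. The number of blocks in $S^m$ containing at most one distinct symbol of $S_1$ is at most

$$A^m+A\big((A+1)^m-A^m\big)\le(2n+1)A^m.$$

Give these blocks length $m\log A+\log(4n+2)$, and all others length $(mk+1)\log2$. Kraft's inequality holds, and after rounding $R^*\le\log(8n+4)$.

Apply Lemma 3 twice, with the test symbol uniform on $S_0$ and then on $S_1$. On the event of the lemma, no query contains two distinct symbols of $S_1$. Both experiments therefore agree, with probability at least $0.97$, with ideal runs having the same law. Let $U$ be $A$ times the ideal output. The expected $L_1$ error, summed over $S_0$ and $S_1$, is at least

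$$\mathbb E\min\{1,|U-1|\}+\mathbb E\min\{1,U\}-0.06\ge0.94.$$

Some injective labeling attains this bound. ∎
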